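# Statistical Limits for Testing Correlation of Hypergraphs from a Compressed Copy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two unlabelled $m$-uniform hypergraphs on $n$ nodes are to be tested for correlation, but only $b$ bits of the first one may be kept. We determine the testing threshold over all encoders, including its exact constant, for every $m\ge2$ in the Gaussian-Wigner model and the dense Erdős-Rényi model. The budget $b$ may be as small as a power of $\log n$. In the Gaussian-Wigner model with $b=o(n^m)$, an optimal encoder keeps one induced subhypergraph and quantizes it at a rate that depends only on $m$. Detecting correlation $\rho$ then takes about $14.17\,\rho^{-4}\log^2n$ bits for graphs and $9.78\,\rho^{-3}\log^{3/2}n$ bits for $m=3$. In the Erdős-Rényi model, it is optimal to keep an induced subhypergraph without loss.

## 1 Introduction

Graph matching asks for the hidden correspondence between the nodes of two networks. A more basic task is to decide whether the networks are related at all. This testing problem was introduced in [2]. Its sharp threshold for Gaussian and dense Erdős-Rényi graphs was found in [20], and an efficient test was given in [10].

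Yuan and Shang [21] extended the sharp thresholds to $m$-uniform hypergraphs. For Gaussian weights their threshold is $\rho^2=2n\log n/\binom nm$, so a larger $m$ allows a weaker correlation to be detected. However, a larger $m$ also means far more data, and a reference hypergraph must be stored or transmitted before it can be compared with another one. This raises two questions. What is the threshold when only $b$ bits of the reference are kept? Do hypergraphs retain their advantage over graphs at equal storage?

For labelled data, testing independence from a compressed sample goes back to [1], and detecting a correlation $\rho$ takes order $\rho^{-2}$ bits [7, 16]. That lower bound applies here, but it is far from tight. For unlabelled graphs, [8] studies detection from sampled subgraphs, and [18] studies how to locate a subgraph in a larger graph. In both, the form of the retained data is prescribed. The worst-case communication cost of approximate graph isomorphism is studied in [5]. Our tests are variants of the scan statistic of [20, 21]. The main contribution is a matching converse that holds for every encoder.

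We now define the problem. A hyperedge $e$ is an $m$-subset of $[n]$, and a hypergraph is a vector indexed by the $N=\binom nm$ hyperedges. A permutation $\sigma\in\mathfrak S_n$ acts by $(\sigma x)_{\sigma e}=x_e$. Let $A_1,A_2$ be hypergraphs with i.i.d. entries and common law $\gamma$. The hypotheses are

$$
\begin{aligned}
H_0&:\ A_1\text{ and }A_2\text{ are independent},\\
H_1&:\ \text{given a uniform }\pi\in\mathfrak S_n,\text{ the pairs }(A_{1,e},A_{2,\pi e})\text{ are i.i.d. with correlation }\rho .
\end{aligned}
$$

We treat the two models of [21].

**(I) Gaussian-Wigner hypergraph.** Each pair is bivariate normal with standard marginals.

**(II) Erdős-Rényi hypergraph.** Each entry is Bernoulli with mean $q=ps$. Under $H_1$, both entries of a pair equal one with probability $ps^2$. Thus $\rho=s(1-p)/(1-ps)$.

A *$b$-bit encoder* is a measurable map $M$ with at most $2^b$ values. The test sees $M(A_1)$ and all of $A_2$. Let $TV_b$ be the supremum, over $b$-bit encoders, of the total variation distance between the laws of $(M(A_1),A_2)$ under $H_0$ and $H_1$. By averaging, private or shared randomness does not increase $TV_b$. The hypotheses are *distinguishable with $b$ bits* if $TV_b\to1$, and *indistinguishable with $b$ bits* if $TV_b\to0$. We do not consider running time or protocols with feedback.

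The converse uses several known ideas. We decompose a measure into nearly product measures by revealing side information, as in [6, 12, 15]. We strengthen an entropy bound by reverse hypercontractivity, as in [9]. We expand invariant functions over unlabelled patterns, as in [10], and control the high degrees by analytic continuation, as in [11]. The central new step is Proposition 2.4. It shows that each product measure arising in the decomposition is close to $\gamma$ in relative entropy after random relabelling, unless some $j$ nodes carry about $j\log n$ nats.

Logarithms are natural unless a base is shown, and $m$ is fixed. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $D$ for relative entropy. The Rényi divergence is $D_{1+\lambda}(\mu\|\nu)=\lambda^{-1}\log\int(d\mu/d\nu)^\lambda d\mu$. A *density* is a probability density with respect to $\gamma$, and we identify it with its measure. *Invariant* means invariant under $\mathfrak S_n$.

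Section 2 treats model (I) and contains the part of the converse shared by both models. Section 3 treats model (II). Section 4 states the standard results that we use.

## 2 Gaussian-Wigner Hypergraph

Define

$$
\rho_b^2=\min_{m\le j\le n}\ \frac{2j\log n}{\binom jm\big(1-4^{-b/\binom jm}\big)}.\tag{1}
$$

**Theorem 2.1 (Gaussian-Wigner hypergraph).** *For each $m\ge2$ there is a constant $C_m$ with the following property. Suppose $(\log n)^{C_m}\le b=O(n^m)$, and fix $\epsilon\in(0,1)$. Then $H_0$ and $H_1$ are distinguishable with $b$ bits if*

$$\rho^2\ge(1+\epsilon)\rho_b^2,$$

*and indistinguishable with $b$ bits if*

$$\rho^2\le(1-\epsilon)\rho_b^2 .$$

To evaluate (1), let $x_m$ minimize $x^{1-1/m}/(1-4^{-x})$ over $x>0$. It is the positive root of $4^x-1=\frac m{m-1}x\log4$, so $x_2\approx0.906$ and $x_3\approx0.550$. If $b=o(n^m)$, then

$$
\rho_b^2=(1+o(1))\,\frac{2(m!)^{1/m}x_m^{1-1/m}}{1-4^{-x_m}}\cdot\frac{\log n}{b^{1-1/m}} .
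$$

Solving for $b$ gives the constants in the abstract. The exponent $1-1/m$ increases with $m$, so hypergraphs keep their advantage at equal storage. Compared with the labelled scale $\rho^2\asymp1/b$, the missing labels cost a factor of order $b^{1/m}\log n$.

If $b\sim x\binom nm$, the optimal encoder changes at $x=x_m$. Below this rate, it keeps a fraction $(x/x_m)^{1/m}$ of the nodes and spends $x_m$ bits on each remaining hyperedge. Above it, all nodes are kept, and the threshold is that of [21] divided by $1-4^{-x}$.

**Proof of Theorem 2.1 (Positive result).** The expression minimized in (1) has order $j\log n/\min(j^m,b)$. Hence

$$\rho_b^2\asymp b^{-(m-1)/m}\log n,\tag{2}$$

and a minimizer $j$ satisfies $d:=\binom jm\asymp b$. Let $X\in\mathbb R^d$ be the restriction of $A_1$ to the hyperedges inside $[j]$. By Lemma 4.3, $b$ bits suffice to name a unit vector $c=c(X)$ with

$$\langle c,X\rangle\ge(1-o(1))\sqrt{d(1-4^{-b/d})}$$

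with probability $1-o(1)$. Reject $H_0$ when

$$\max_\tau\,\langle\tau c,A_2\rangle\ge\sqrt{2j\log n},$$

where $\tau$ ranges over the injections $[j]\to[n]$.

Under $H_0$, each of these at most $n^j$ statistics is standard normal. The rejection probability is therefore at most $(2j\log n)^{-1/2}$.

Under $H_1$, take $\tau=\pi|_{[j]}$. Given $X$ and $\pi$, this statistic is normal with variance at most one and mean $\rho\langle c,X\rangle$. With probability $1-o(1)$, the mean is at least $(1-o(1))\sqrt{2(1+\epsilon)j\log n}$. So the test rejects with probability $1-o(1)$. ∎

**Proof of Theorem 2.1 (Negative result).** The test can add noise to $A_2$, so $TV_b$ is nondecreasing in $\rho$. We may therefore take $\rho^2=(1-\epsilon)\rho_b^2$. Proposition 2.2 below reduces the claim to three conditions, and Lemma 2.5 verifies them. ∎

We first set up notation for both models.

*Noise.* In model (I), a $t$-copy of $x$ is $tx+\sqrt{1-t^2}Z$ with $Z\sim\gamma$. In model (II), a $t$-copy keeps each entry with probability $t$ and otherwise redraws it, independently over entries. Under $H_1$, the hypergraph $A_2$ is a $\rho$-copy of $\pi A_1$.

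Let $T_tf(x)$ be the mean of $f$ at a $t$-copy of $x$. This operator is self-adjoint on $L^2(\gamma)$. It multiplies the degree-$d$ part of the Hermite or Walsh expansion by $t^d$. The same rule defines $T_z$ for complex $|z|<1$.

Let $\chi(x)\in\mathbb R^N$ be the standardized vector. Thus $\chi_e=x_e$ in (I), and $\chi_e=(x_e-q)/\sqrt{q(1-q)}$ in (II). Let $\gamma_u$ be the product measure with density

$$L_u=e^{\langle u,\chi\rangle-\|u\|^2/2}\ \text{ in (I)},\qquad L_u=\prod_e(1+u_e\chi_e)\ \text{ in (II)}.$$

In (II) we use only vectors $u$ for which all factors are nonnegative. In both models,

$$\int L_uL_v\,d\gamma\le e^{\langle u,v\rangle}.\tag{3}$$

*Scales.* Put $\ell=\log n$ and $k=(\ell/\rho^2)^{1/(m-1)}$, so that $\rho^2k^m=k\ell$. In both negative results we have $k=O(n)$ and $b\ge k$, and in (II) also $q\asymp\rho$. Taking $C_m$ large makes $k$ and $1/\rho$ exceed every power of $\ell$ needed below. Set

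$$k_1=\lceil k\ell^5\rceil,\qquad J=\lceil\ell^{5m+7}\rceil,\qquad J_0=\lceil\ell^4\rceil,\qquad r^2=k^m\ell^{-7}.$$

Then

$$k_1^{m-1}+k_1^m/J=O(r^2),\qquad\rho^2r^2=k\ell^{-6}.\tag{4}$$

Constants $\omega,\lambda\in(0,1)$ will be chosen for each model. Let $\rho_1=\rho/\omega^2$ and $\rho_2=\rho/\omega$. For $0\le i\le J_0$, let $t_i=\sqrt{1-i\rho_1^2}$ in (I) and $t_i=1-i\rho_1$ in (II). Uniformly in $i$, we have $t_i=1-o(1)$. For a density $F$, write

$$u_i(F)=\frac{\rho_1}{t_i}\int\chi F\,d\gamma .$$

Implied constants below never depend on $n$ or on the encoder.

*Typical hypergraphs.* For $S\subset[n]$, let $P_S$ be the coordinate projection onto the hyperedges inside $S$. Let $\Pi_S$ be the average of the permutations that fix $S$ pointwise. Then $\Pi_S-P_S$ is an orthogonal projection of rank at most $\sum_{i<m}\binom{|S|}i$. Let $\mathcal K$ consist of all matrices

$$P_V,\qquad\Pi_V-P_V,\qquad\frac1J\sum_{a=1}^J\sigma_a(P_V-P_{S_a}),$$

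where $|V|\le k_1$, $S_a\subset V$ and $\sigma_a\in\mathfrak S_n$. These matrices have operator norm at most one, and $\mathcal K$ is closed under conjugation by permutations. Only the restrictions $\sigma_a|_V$ matter, so $\log|\mathcal K|=O(Jk_1\ell)$. Define

$$R(x)=\max_{K\in\mathcal K}\big(\|K\chi(x)\|-\|K\|_F\big)_+,\qquad G=\big\{x:\ T_{t_i}(R^2)(x)\le r^2/\ell^3\text{ for all }i<J_0\big\}.$$

Both $R$ and $G$ are invariant. Lemma 4.2 and a union bound give $\int R^2d\gamma=O(Jk_1\ell/\rho)$. By Markov's inequality,

$$\gamma(G^c)=O(\rho\,\ell^{5m+26})=o(1).$$

If a density $F$ satisfies $\int R^2F\,d\gamma\le r^2$, then Minkowski's inequality gives, for $|S|\le k_1$,

$$\int\|P_S\chi\|^2F\,d\gamma\le\Big(\tbinom{|S|}m^{1/2}+r\Big)^2\le(1+\ell^{-1})\tbinom{|S|}m+(1+\ell)r^2.\tag{5}$$

*Conditions on the model.* Conditions (B) and (C) are required for every sequence $\beta=(1+o(1))\,b\log2$.

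**(A)** Uniformly over densities $f\le n2^b$, we have $\log\int(T_{\rho_2}f)^2d\gamma=o(b)$. Moreover, there is a constant $\eta\in(0,1/2]$ such that every bounded positive $g$ satisfies

$$\log T_{\rho_2}(g^\eta)\le\eta\,T_{\rho_1}(\log T_\omega g)\quad\text{pointwise}.\tag{6}$$

**(B)** For every density $f\le e^\beta$, there are an index $i<J_0$ and a random density $F$ such that

$$\mathbb EF=T_{t_i}f,\qquad\mathbb P(\|F\|_\infty>e^{\beta+x})\le e^{-x}\ \ (x\ge0),\qquad\mathbb E\,D\big(T_{\rho_1/t_i}F\,\big\|\,\gamma_{u_i(F)}\big)=O(k/\ell^2).$$

**(C)** For every density $F$ and every $i\le J_0$, the vector $u=u_i(F)$ satisfies $\|u\|^2\le O(k\ell/b)\,D(F\|\gamma)$. If also $D(F\|\gamma)\le\beta+\ell$ and $\int R^2F\,d\gamma\le r^2$, then for large $n$

$$D_{1+\lambda}(\gamma_{P_Su}\|\gamma)\le(1-\lambda)|S|\ell+k/\ell^2\qquad\text{whenever }|S|\le k_1.\tag{7}$$

**Proposition 2.2.** *In either model, if (A), (B) and (C) hold for some constants $\omega,\lambda\in(0,1)$, then $TV_b=o(1)$.*

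**Proof of Proposition 2.2.** Fix an encoder $M$ and a test. Let $\psi_a(y)\in[0,1]$ be the probability of rejection when the message is $a$ and $A_2=y$.

Under either hypothesis, relabelling $A_1$ does not change the law of $(A_1,A_2)$. We may thus apply $M$ to a uniform relabelling of $A_1$. The probability $\phi_a(x)$ of message $a$ given $A_1=x$ is then invariant. The rejection probability is $\sum_a\int\phi_aT_z\psi_a\,d\gamma$, with $z=0$ under $H_0$ and $z=\rho$ under $H_1$.

Let $w_a=\int_G\phi_a\,d\gamma$. Keep only the messages with $w_a\ge2^{-b}/n$, and put $f_a=\phi_a1_G/w_a$. Each $f_a$ is an invariant density, vanishes outside $G$, and is at most $n2^b$. Define

$$\Phi(z)=\sum_aw_a\int f_a\,T_z\psi_a\,d\gamma=\sum_{d\ge0}c_dz^d,\qquad|z|<1 .$$

The discarded mass is at most $\gamma(G^c)+1/n=o(1)$. It therefore suffices to prove $\Phi(\rho)-\Phi(0)=o(1)$.

*Low degrees.* Let $\zeta_1,\dots,\zeta_{h_d}$ be an orthonormal basis of the invariant functions of pure degree $d$. Since each $f_a$ is invariant,

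$$c_d=\sum_{h\le h_d}\iint\Big(\sum_aw_af_a(x)\psi_a(y)\Big)\zeta_h(x)\zeta_h(y)\,d\gamma(x)\,d\gamma(y).$$

The function in parentheses takes values in $[0,1]$. The inequalities of Bessel and Cauchy-Schwarz give $|c_d|\le\sqrt{h_d}$.

The dimension $h_d$ is at most the number of multisets of $d$ hyperedges on $[md]$. List the hyperedges in order of their least nodes. These least nodes form a nondecreasing sequence, which has at most $2^{(m+1)d}$ choices. The other nodes have at most $(md)^{(m-1)d}$ choices. Hence $h_d\le(Cd^{m-1})^d$.

Let $\Delta=\lfloor c\rho_2^{-2/(m-1)}\rfloor$ for a small constant $c>0$. Then $\Delta=\Omega(k/\ell)$, and $|c_d|\rho_2^d\le2^{-d}$ for $1\le d\le\Delta$. For each fixed $d$ this term tends to zero, so

$$\sum_{d=1}^\Delta|c_d|\rho_2^d=o(1).\tag{8}$$

*High degrees.* Lemma 4.5 gives a fixed convex open set $\mathcal U$, with $[0,\omega]\subset\mathcal U\subset\{|z|<1\}$, on which $T_z$ contracts $L^{1+\eta}(\gamma)$. By Lemma 2.3 below, for $z\in\mathcal U$,

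$$|\Phi(\rho_2z)|\le\sum_aw_a\|T_zT_{\rho_2}f_a\|_{1+\eta}\le e^{O(k/\ell^2)}.$$

Consider $\Psi(z)=\Phi(\rho_2z)-\sum_{d\le\Delta}c_d\rho_2^dz^d$. It is bounded by $e^{O(k/\ell^2)}+2$ on $\mathcal U$, and has a zero of order greater than $\Delta$ at the origin. Let $\Theta$ map $\mathcal U$ conformally onto the unit disc, with $\Theta(0)=0$. The Schwarz lemma gives

$$|\Psi(\omega)|\le\big(e^{O(k/\ell^2)}+2\big)|\Theta(\omega)|^\Delta=o(1),$$

because $|\Theta(\omega)|<1$ is a constant and $\Delta=\Omega(k/\ell)$. Since $\rho_2\omega=\rho$, this and (8) prove the claim. ∎

**Lemma 2.3.** *Assume (A), (B) and (C). Every invariant density $f\le n2^b$ that vanishes outside $G$ satisfies*

$$\log\int(T_{\rho_2}f)^{1+\eta}d\gamma=O(k/\ell^2).$$

**Proof of Lemma 2.3.** *Step 1: reduction to relative entropy.* Put

$$g=T_{\rho_2}f,\qquad h=T_{\rho_2}(g^\eta),\qquad Z=\int g^{1+\eta}d\gamma\ge1 .$$

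Then $\int fh\,d\gamma=Z$. By Jensen's inequality and (A),

$$\int fh^2d\gamma\le\int g^{1+2\eta}d\gamma\le\int g^2d\gamma=e^{o(b)}.$$

By the Paley-Zygmund inequality, the invariant set $\{h\ge Z/2\}$ has probability at least $e^{-o(b)}$ under $f$. Let $f'$ be $f$ conditioned on this set. Then $f'$ is invariant and vanishes outside $G$. Also $f'\le e^\beta$ for a sequence $\beta=(1+o(1))b\log2$ that does not depend on $f$.

Integrate (6) against $f'$. Since $T_\omega g$ is a density, Gibbs' inequality yields

$$\log(Z/2)\le\eta\int(T_{\rho_1}f')\log T_\omega g\;d\gamma\le\eta\,D(T_{\rho_1}f'\|\gamma).\tag{9}$$

*Step 2: the entropy bound.* Apply (B) to $f'$, and write $u=u_i(F)$ and $\nu=T_{\rho_1/t_i}F$. Let a bar denote the average of a measure over all relabellings. The measure $\mathbb E\nu=T_{\rho_1}f'$ is invariant, so it also equals $\mathbb E\bar\nu$. By convexity,

$$D(T_{\rho_1}f'\|\gamma)\le\mathbb E\,D(\bar\nu\|\gamma).$$

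Since $f'$ vanishes outside $G$,

$$\mathbb E\int R^2F\,d\gamma=\int f'\,T_{t_i}(R^2)\,d\gamma\le r^2/\ell^3 .$$

Hence the event $\mathcal E=\{\|F\|_\infty\le e^{\beta+\ell},\ \int R^2F\,d\gamma\le r^2\}$ has probability $1-O(\ell^{-3})$.

On $\mathcal E$, condition (C) gives $\|u\|^2=O(k\ell)$ and (7). The definition of $R$ gives $\|Ku\|\le(\rho_1/t_i)(\|K\|_F+r)$ for all $K\in\mathcal K$. Proposition 2.4 below then shows that

$$D(\bar\nu\|\gamma)=O\big(D(\nu\|\gamma_u)+k/\ell^2\big).$$

Outside $\mathcal E$, convexity, Lemma 4.1 and (3) give

$$D(\bar\nu\|\gamma)\le D(\nu\|\gamma)\le2D(\nu\|\gamma_u)+\|u\|^2 .$$

By (C) and the tail bound in (B),

$$\mathbb E\big[\|u\|^21_{\mathcal E^c}\big]\le O(k\ell/b)\big(\beta\,\mathbb P(\mathcal E^c)+1\big)=O(k/\ell^2).$$

Finally, $\mathbb ED(\nu\|\gamma_u)=O(k/\ell^2)$ by (B). Thus the right side of (9) is $O(k/\ell^2)$. ∎

**Proposition 2.4.** *Suppose that $u$ satisfies (7), that $\|u\|^2=O(k\ell)$, and that*

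$$\|Ku\|=O\big(\rho(\|K\|_F+r)\big)\qquad\text{uniformly over }K\in\mathcal K.\tag{10}$$

*Then every probability measure $\nu$ satisfies $D(\bar\nu\|\gamma)=O\big(D(\nu\|\gamma_u)+k/\ell^2\big)$.*

**Proof of Proposition 2.4.** Let $\delta_i=\sum_{e\ni i}u_e^2$ and $V=\{i:\delta_i>\ell^{-3}\}$. Then $|V|\le m\ell^3\|u\|^2\le k_1$ for large $n$. Write $v=P_Vu$ and $w=u-v$.

*Step 1: the nodes outside $V$ can be ignored.* Let $\sigma$ be uniform among the permutations that fix $V$ pointwise. The vectors $v$ and $\sigma w$ have disjoint supports, and $\sigma u=v+\sigma w$. Data processing and (3) give

$$D_2(\bar\gamma_u\|\bar\gamma_v)\le D_2(\mathbb E_\sigma\gamma_{v+\sigma w}\|\gamma_v)\le\log\mathbb E_\sigma e^{\langle w,\sigma w\rangle}.$$

By (10) and (4), the mean of the exponent is

$$\langle w,\Pi_Vw\rangle=\|(\Pi_V-P_V)u\|^2=O(k\ell^{-6}).$$

Reveal the values $\sigma(i)$, $i\notin V$, in decreasing order of $\delta_i$. Two possible values of $\sigma(i)$ can be coupled by exchanging the image of $i$ with the image of a later node $j$. In the sum $\sum_ew_ew_{\sigma e}$, this exchange affects only the hyperedges that meet $\{i,j\}$. Before and after the exchange, those terms have total absolute value at most

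$$\sqrt{\delta_i+\delta_j}\,\sqrt{\delta_{\sigma(i)}+\delta_{\sigma(j)}}\le2\sqrt{\delta_i/\ell^3}.$$

So, given the past, the increment of the Doob martingale at $i$ lies in an interval of length $4\sqrt{\delta_i/\ell^3}$. Hoeffding's lemma gives

$$D_2(\bar\gamma_u\|\bar\gamma_v)\le O(k\ell^{-6})+2\sum_i\delta_i/\ell^3=O(k/\ell^2).\tag{11}$$

*Step 2: each node of $V$ has a short list of relevant images.* We construct sets $\Lambda_i\subset[n]$, $i\in V$, with $|\Lambda_i|\le J$ and the following property. Writing $S(\sigma)=\{i\in V:\sigma(i)\in\Lambda_i\}$,

$$\big\langle\sigma(v-P_{S(\sigma)}v),\,v\big\rangle\le k/\ell^2\qquad\text{for all }\sigma\in\mathfrak S_n.\tag{12}$$

Start with empty lists. In round $a$, stop if (12) holds. Otherwise choose a violating permutation $\sigma_a$, record $S_a=S(\sigma_a)$, and then add $\sigma_a(i)$ to $\Lambda_i$ for every $i\in V$.

Suppose that $J$ rounds are completed. Put $K_a=\sigma_a(P_V-P_{S_a})$ and $K=J^{-1}\sum_aK_a\in\mathcal K$. By construction, $\langle Ku,v\rangle>k/\ell^2$.

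We bound $\|K\|_F$. Clearly $\|K_a\|_F^2\le k_1^m$. For $a'<a$, the Frobenius inner product of $K_a$ and $K_{a'}$ is at most the number of hyperedges $e\subset V$ with $e\not\subset S_a$ and $\sigma_ae=\sigma_{a'}e$. Such an $e$ contains a node $i\notin S_a$. This node satisfies $\sigma_a(i)\ne\sigma_{a'}(i)$, because $\sigma_{a'}(i)$ was already listed. Therefore $e$ contains the two distinct nodes $i$ and $\sigma_{a'}^{-1}\sigma_a(i)$. There are at most $k_1\cdot k_1^{m-2}$ such hyperedges, so

$$\|K\|_F^2\le k_1^m/J+k_1^{m-1}=O(r^2).$$

Now (10) and (4) give

$$\langle Ku,v\rangle\le O\big(\sqrt{k\ell^{-6}}\,\sqrt{k\ell}\big)=O(k\ell^{-5/2}).$$

This is a contradiction for large $n$. Hence the construction stops within $J$ rounds, and (12) holds.

*Step 3: a fractional moment.* Let $\sigma$ now be uniform on $\mathfrak S_n$, and let $\bar L=\mathbb E_\sigma L_{\sigma v}$ be the density of $\bar\gamma_v$. By invariance, $\int\bar L^{1+\lambda}d\gamma=\int\bar L^\lambda d\gamma_v$. Group the permutations according to $S=S(\sigma)$ and $\tau=\sigma|_S$. This gives

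$$\bar L=\sum_{(S,\tau)}L_{\tau P_Sv}\,Y_{S,\tau},\qquad Y_{S,\tau}=\mathbb E_\sigma\big[1\{S(\sigma)=S,\ \sigma|_S=\tau\}\,L_{\sigma(v-P_Sv)}\big].$$

At most $\binom{k_1}jJ^j$ pairs with $|S|=j$ occur. Fix one of them. The factor $L_{\tau P_Sv}$ depends only on hyperedges inside $\tau(S)$, and $Y_{S,\tau}$ depends only on the other hyperedges. The two factors are therefore independent under the product measure $\gamma_v$.

Since $\mathbb P(\sigma|_S=\tau)\le(e/n)^j$, Jensen's inequality, (3) and (12) give

$$\int Y_{S,\tau}^\lambda\,d\gamma_v\le\big((e/n)^je^{k/\ell^2}\big)^\lambda .$$

For the other factor, use Hölder's inequality and apply (7) to the sets $S$ and $\tau(S)\cap V$:

$$\int L_{\tau P_Sv}^\lambda\,d\gamma_v\le\|L_{P_Sv}\|_{1+\lambda}^\lambda\,\|L_{P_{\tau(S)}v}\|_{1+\lambda}\le\big(n^{(1-\lambda)j}e^{k/\ell^2}\big)^\lambda .$$

By subadditivity of $x\mapsto x^\lambda$,

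$$\int\bar L^\lambda d\gamma_v\le e^{2\lambda k/\ell^2}\sum_j\binom{k_1}j\big(eJn^{-\lambda^2}\big)^j\le\exp\big(2\lambda k/\ell^2+eJk_1n^{-\lambda^2}\big).$$

The ratio $Jk_1/k$ is bounded by a power of $\ell$, so

$$D_{1+\lambda}(\bar\gamma_v\|\gamma)=O(k/\ell^2).\tag{13}$$

*Step 4: conclusion.* Apply Lemma 4.1 twice, and use $D(\bar\nu\|\bar\gamma_u)\le D(\nu\|\gamma_u)$. We obtain

$$D(\bar\nu\|\gamma)\le(1+\lambda^{-1})\big[2D(\nu\|\gamma_u)+D_2(\bar\gamma_u\|\bar\gamma_v)\big]+D_{1+\lambda}(\bar\gamma_v\|\gamma).$$

The proposition follows from (11) and (13). ∎

**Lemma 2.5.** *In model (I), suppose $\rho^2=(1-\epsilon)\rho_b^2$. Then (A), (B) and (C) hold for any $\omega,\lambda\in(0,1)$ with $(1+\lambda)(1-\epsilon)<\omega^4(1-\lambda)$.*

**Proof of Lemma 2.5.** By (2), we have $b\asymp k^m$ and $\rho^2b\asymp k\ell$.

*Condition (A).* Lemma 4.4(a) gives $\|T_{\rho_2}f\|_2\le\|f\|_{1+\rho_2^2}\le\|f\|_\infty^{\rho_2^2}$. This proves the first assertion.

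For (6), fix $x$. Let $Y_1=\rho_1x+\sqrt{1-\rho_1^2}Z_1$, and let $Y_2$ be an $\omega$-copy of $Y_1$. Then $Y_2=\rho_2x+\sqrt{1-\rho_2^2}Z_2$, where the standard Gaussian vectors $Z_1,Z_2$ have coordinatewise correlation

$$\omega\sqrt{(1-\rho_1^2)/(1-\rho_2^2)}\le\omega .$$

Take $\eta=\min(1-\omega^2,1/2)$. Lemma 4.4(c) gives

$$\mathbb E\log\mathbb E[g(Y_2)\mid Y_1]\ge\eta^{-1}\log\mathbb E\,g(Y_2)^\eta,$$

which is (6).

*Condition (B).* Put $W_i(x)=\int f(x+t_iz)\,d\gamma(z)$. Let $X_i$ have density $W_i$ with respect to $N(0,i\rho_1^2I)$, and set

$$F_i(z)=f(X_i+t_iz)/W_i(X_i).$$

Then $\mathbb EF_i=T_{t_i}f$. Also $\mathbb P(W_i(X_i)<e^{-x})\le e^{-x}$, which gives the tail bound in (B).

Gaussian integration by parts shows that $u_i:=u_i(F_i)=\rho_1\nabla\log W_i(X_i)$. The measure $\nu_i=T_{\rho_1/t_i}F_i$ has mean $u_i$ and density $W_{i+1}(X_i+\rho_1y)/W_i(X_i)$. If $Y$ has law $\nu_i$ given $X_i$, then $X_i+\rho_1Y$ has the law of $X_{i+1}$. The logarithmic Sobolev inequality therefore gives $\mathbb ED(\nu_i\|\gamma)\le\frac12\mathbb E\|u_{i+1}\|^2$. Hence

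$$\mathbb ED(\nu_i\|\gamma_{u_i})=\mathbb ED(\nu_i\|\gamma)-\tfrac12\mathbb E\|u_i\|^2\le\tfrac12\big(\mathbb E\|u_{i+1}\|^2-\mathbb E\|u_i\|^2\big).$$

Every density $F$ with mean $\mu$ satisfies $\|\mu\|^2\le2D(F\|\gamma)$. Thus the sum of the right sides over $i<J_0$ is at most

$$\tfrac12\mathbb E\|u_{J_0}\|^2\le2\rho_1^2(\beta+1)=O(k\ell).$$

Some $i<J_0$ has the required bound.

*Condition (C).* The first assertion follows from $\|\mu\|^2\le2D(F\|\gamma)$.

For (7), we may assume $d=\binom{|S|}m\ge1$. Write $\int\|P_S\chi\|^2F\,d\gamma=da$. Gaussian vectors maximize entropy for a given total variance, and $a-1\ge\log a$. Applying these facts to the marginal on the hyperedges inside $S$ gives

$$D(F\|\gamma)\ge\frac d2\Big[a-1-\log\Big(a-\frac{\|P_S\mu\|^2}d\Big)\Big]\ge-\frac d2\log\Big(1-\frac{\|P_S\mu\|^2}{da}\Big).$$

By concavity of $x\mapsto1-e^{-x}$, it follows that

$$\|P_S\mu\|^2\le da\big(1-e^{-2(\beta+\ell)/d}\big)\le(1+o(1))\,da\big(1-4^{-b/d}\big).$$

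Now use (5), (4) and the definition (1):

$$D_{1+\lambda}(\gamma_{P_Su}\|\gamma)=\frac{1+\lambda}2\|P_Su\|^2\le(1+o(1))\frac{(1+\lambda)(1-\epsilon)}{\omega^4}|S|\ell+O(k\ell^{-5}).$$

This implies (7). ∎

## 3 Erdős-Rényi Hypergraph

Fix $p\in(0,1)$, and recall that $q=ps$. As in [21], let $\alpha_p=p(\log\frac1p-1+p)$. Define

$$j_*=\Big(\frac{m!\,\log n}{\alpha_ps^2}\Big)^{1/(m-1)},\qquad b_*=\frac{j_*^m}{m!}\,q\log_2\frac1q .$$

The uncompressed threshold of [21] corresponds to $j_*\sim n$. Below that threshold no budget suffices, so we assume $\limsup j_*/n<1$.

**Theorem 3.1 (Erdős-Rényi hypergraph).** *For each $m\ge2$ there is a constant $C_m$ with the following property. Fix $p,\epsilon\in(0,1)$. Suppose $s\le(\log n)^{-C_m}$ and $\limsup j_*/n<1$. Then $H_0$ and $H_1$ are distinguishable with $b$ bits if*

$$b\ge(1+\epsilon)b_*,$$

*and indistinguishable with $b$ bits if*

$$b\le(1-\epsilon)b_* .$$

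Asymptotically, $b_*$ is the entropy in bits of the subhypergraph induced on $j_*$ nodes. So, unlike in model (I), lossy coding brings no gain to first order.

**Proof of Theorem 3.1 (Positive result).** Choose a constant $\delta>0$ such that $(1+\delta)^{m+1}<1+\epsilon$ and $j=\lfloor(1+\delta)j_*\rfloor\le n$ for large $n$. Put $d=\binom jm$.

With probability $1-o(1)$, the hypergraph $A_1$ has at most $(1+\delta)dq$ hyperedges inside $[j]$. In that case the encoder records them exactly, and otherwise it records a failure symbol. For large $n$, this takes at most

$$1+(1+\delta)dq\log_2(e/q)\le b$$

bits.

For each injection $\tau:[j]\to[n]$, compute $\sum_{e\subset[j]}A_{1,e}A_{2,\tau e}$. Reject $H_0$ if one of these counts is at least $dps^2-(dps^2)^{2/3}$.

Under $H_1$, the count for $\pi|_{[j]}$ is binomial with mean $dps^2\to\infty$. So the test rejects with probability $1-o(1)$.

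Under $H_0$, each count is binomial with mean $dp^2s^2$. By Lemma 4.2, the rejection probability is at most

$$n^j\exp\big(-(1+o(1))\,d\alpha_ps^2\big)=n^j\exp\big(-(1+o(1))(1+\delta)^{m-1}j\log n\big)=o(1).\qquad∎$$

**Proof of Theorem 3.1 (Negative result).** We may take $b=(1-\epsilon)b_*$. Then

$$\rho\asymp q,\qquad k\asymp j_*,\qquad\log(1/q)=O(\ell),\qquad qb\asymp k\ell\log(1/q).\tag{14}$$

The standing assumptions of Section 2 hold. The claim follows from Proposition 2.2 and the next lemma. ∎

**Lemma 3.2.** *In model (II), suppose $b=(1-\epsilon)b_*$. Then (A), (B) and (C) hold if the constants $\lambda$ and $1-\omega$ are small enough.*

**Proof of Lemma 3.2.** Write $\mathrm{kl}(\theta)=D(\mathrm{Bern}(\theta)\|\mathrm{Bern}(q))$.

*Condition (A).* Take $\delta=\rho_2^2/q=o(1)$ in Lemma 4.4(b). The ratio of hyperbolic sines there is at least $2\delta q\log\frac{1-q}q\ge\rho_2^2$. Hence

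$$\|T_{\rho_2}f\|_2\le\|f\|_{1/(1-\delta)}\le\|f\|_\infty^\delta,$$

which proves the first assertion.

For (6), fix $x$. Let $\mu=\bigotimes_e\mu_e$ and $\mu'=\bigotimes_e\mu_e'$ be the laws of a $\rho_1$-copy and a $\rho_2$-copy of $x$. Since $\rho_2=O(q)$, there is a constant $C\ge2$ with $\mu'_e\le C\,\mathrm{Bern}(q)$. Put $\eta=(1-\omega)/C$.

On one coordinate, the kernel of $T_\omega$ maps $\mu_e$ to $\mu_e'$ and dominates $\eta\mu_e'$. It therefore equals $(1-\eta)Q_e+\eta\mu'_e$, where $Q_e$ is a Markov kernel with $\mu_eQ_e=\mu_e'$. With $Q=\bigotimes_eQ_e$, this gives

$$T_\omega g=\bigotimes_e\big((1-\eta)\,\mathrm{Id}+\eta\,\mathbb E_{\mu_e}\big)\,Qg .$$

Lemma 4.4(d) and Jensen's inequality now yield

$$\eta\int\log T_\omega g\,d\mu\ge\log\int(Qg)^\eta d\mu\ge\log\int g^\eta d\mu',$$

which is (6).

*Condition (B).* Let $X$ have density $f$. Independently, take i.i.d. uniform variables $U_e\in[0,1]$, and put $B_i=\{e:U_e\le i\rho_1\}$. Define

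$$W_i=\int f(X_{B_i},z_{B_i^c})\,d\gamma(z),\qquad F_i(z)=f(X_{B_i},z_{B_i^c})/W_i .$$

Given $B_i$, the variable $W_i$ is the density of $X_{B_i}$ evaluated at $X_{B_i}$. Hence $\mathbb EF_i=T_{t_i}f$ and $\mathbb P(W_i<e^{-x})\le e^{-x}$.

Condition on $(B_i,X_{B_i})$. A sample from $T_{\rho_1/t_i}F_i$ is obtained by copying $X$ on $B_{i+1}\setminus B_i$ and drawing all other entries afresh. A sample from $\gamma_{u_i(F_i)}$ is obtained in the same way, after replacing the copied entries by independent variables with the same conditional marginals.

For $e\notin B$, let $\Gamma_e(B)=\mathbb E\,\mathrm{kl}\big(\mathbb P(X_e=1\mid X_B)\big)$. By convexity, $\Gamma_e$ is increasing in $B$. Put

$$a_i=\rho_1\sum_e\mathbb E\,\Gamma_e(B_i\setminus\{e\}).$$

Joint convexity and the chain rule for relative entropy give

$$\mathbb ED\big(T_{\rho_1/t_i}F_i\,\big\|\,\gamma_{u_i(F_i)}\big)\le\mathbb E\sum_{e\in B_{i+1}\setminus B_i}\big[\Gamma_e(B_{i+1}\setminus\{e\})-\Gamma_e(B_i)\big]=a_{i+1}-a_i .$$

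Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Together with (14), this gives

$$a_{J_0}\le\frac{\rho_1}{t_{J_0}}\,\mathbb ED(F_{J_0}\|\gamma)\le2\rho_1(\beta+1)=O(k\ell^2).$$

Since $J_0\ge\ell^4$, some $i<J_0$ satisfies $a_{i+1}-a_i=O(k/\ell^2)$.

*Condition (C).* Put $\theta_e=\int x_eF\,d\gamma$, so that $\sum_e\mathrm{kl}(\theta_e)\le D(F\|\gamma)$. Let $\kappa=\rho_1/(t_iq)$, which tends to $(1-p)/(p\omega^2)$. Under $\gamma_u$, entry $e$ has mean $q(1+\kappa(\theta_e-q))$. Let $D_e$ be its Rényi divergence of order $1+\lambda$ from $\mathrm{Bern}(q)$.

The function

$$\varphi(x)=\big[(1+x)^{1+\lambda}-1-(1+\lambda)x\big]/\lambda$$

is convex and satisfies $0\le\varphi(x)\le x^2$ for $x\ge-1$. Using $\log y\le y-1$, we get

$$D_e\le q\,\varphi\big(\kappa(\theta_e-q)\big)+2q^2\kappa^2(\theta_e-q)^2.\tag{15}$$

We claim that, uniformly in $\theta_e\in[0,1]$,

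$$D_e\le(1+o(1))\,q\varphi(\kappa)\,\theta_e+O(q^3),\qquad D_e\le(1+o(1))\,q\varphi(\kappa)\,\frac{\mathrm{kl}(\theta_e)}{\log(1/q)}.\tag{16}$$

The first bound follows from (15). Use convexity when $\theta_e\ge q$, and $\varphi(x)\le x^2$ otherwise.

For the second bound, put $\theta_0=(\log\frac1q)^{-1/2}$. We use the elementary inequalities

$$\mathrm{kl}(\theta)\ge\theta\log(\theta/q)-\theta,\qquad\mathrm{kl}(\theta)\ge\frac{(\theta-q)^2}{2\max(\theta,q)} .$$

If $\theta\ge\theta_0$, the first inequality gives $\mathrm{kl}(\theta)\ge(1-o(1))\theta\log(1/q)$. The second bound in (16) then follows from the first.

If $\theta<\theta_0$, apply the first inequality when $\theta>\sqrt q$ and the second otherwise. In both cases $(\theta-q)^2\le o(1)\,\mathrm{kl}(\theta)/\log(1/q)$, and (15) gives the bound. This proves (16).

The same estimates show that $(\theta-q)^2=O(\mathrm{kl}(\theta)/\log(1/q))$ for all $\theta$. Hence

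$$\|u\|^2\le O\big(q/\log(1/q)\big)\,D(F\|\gamma).$$

By (14), this is the first assertion of (C).

It remains to prove (7). Let $|S|=j\le k_1$. Since $x_e\le\frac q{1-q}\chi_e^2$, inequality (5) gives

$$\sum_{e\subset S}\theta_e\le(1+o(1))\,q\tbinom jm+O(q\ell r^2).$$

The assumption $D(F\|\gamma)\le\beta+\ell$ gives

$$\sum_e\frac{\mathrm{kl}(\theta_e)}{\log(1/q)}\le(1+o(1))(1-\epsilon)\frac{qj_*^m}{m!}.$$

Summing both bounds in (16), we obtain

$$
\begin{aligned}
\sum_{e\subset S}D_e&\le(1+o(1))\frac{q^2\varphi(\kappa)}{m!}\min\{j^m,(1-\epsilon)j_*^m\}+O(k\ell^{-5})\\
&\le(1+o(1))\,(1-\epsilon)^{1-1/m}\,\frac{p^2\varphi(\kappa)}{\alpha_p}\,j\ell+O(k\ell^{-5}).
\end{aligned}
$$

The second line uses $\min\{x^m,y^m\}\le xy^{m-1}$ and the definition of $j_*$.

As $\lambda\to0$ and $\omega\to1$, the limit in $n$ of $\varphi(\kappa)$ tends to

$$\frac1p\log\frac1p-\frac1p+1=\frac{\alpha_p}{p^2}.$$

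For suitable constants $\lambda$ and $\omega$, the coefficient of $j\ell$ is therefore eventually below $1-\lambda$. Rényi divergence is additive over products, so (7) follows. ∎

## 4 Additional Lemmas

The following facts are standard.

**Lemma 4.1 (Change of measure).** *For probability measures $\nu,\mu,\mu'$ and $\lambda>0$,*

$$D(\nu\|\mu')\le(1+\lambda^{-1})D(\nu\|\mu)+D_{1+\lambda}(\mu\|\mu').$$

This is the Donsker-Varadhan inequality applied to the function $\lambda\log(d\mu/d\mu')$.

**Lemma 4.2 (Concentration [4]).** *Let $h$ be convex and $1$-Lipschitz. If $X$ has independent coordinates, each in an interval of length $w$, then for $x\ge0$*

$$\mathbb P\big(h(X)>\mathbb Eh(X)+x\big)\le e^{-x^2/(2w^2)}.$$

*The same bound holds with $w=1$ if $X$ is standard Gaussian. If $Y$ is binomial with mean $\mu$ and $y\ge\mu$, then*

$$\mathbb P(Y\ge y)\le\exp\big(-y\log(y/\mu)+y-\mu\big).$$

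**Lemma 4.3 (Gaussian source coding [17]).** *Let $d\to\infty$ and $b\asymp d$, and let $X$ be standard Gaussian in $\mathbb R^d$. There is a set of at most $2^b$ vectors that, with probability $1-o(1)$, contains a vector $\hat X$ with $\|X-\hat X\|^2\le(4^{-b/d}+o(1))d$. Consequently, with probability $1-o(1)$,*

$$\big\langle\hat X/\|\hat X\|,X\big\rangle\ge(1-o(1))\sqrt{d(1-4^{-b/d})}.$$

**Lemma 4.4 (Hypercontractivity and its reverse).**

(a) *(Nelson, Gross; see [14, Chapter 11].) In model (I), $\|T_tf\|_2\le\|f\|_{1+t^2}$. Every smooth positive density $g$ satisfies the logarithmic Sobolev inequality $D(g\|\gamma)\le\frac12\int\|\nabla\log g\|^2g\,d\gamma$.*

(b) *(Latała and Oleszkiewicz; see [14, Theorem 10.18].) In model (II), let $q<1/2$, $0<\delta<1/2$ and $w=\log\frac{1-q}q$. If $t^2\le\sinh(\delta w)/\sinh((1-\delta)w)$, then $\|T_tf\|_2\le\|f\|_{1/(1-\delta)}$.*

(c) *([3].) In model (I), let $0<\eta<1$ and $t^2\le1-\eta$. Every bounded positive $g$ satisfies $\eta\int\log T_tg\,d\gamma\ge\log\int g^\eta d\gamma$.*

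(d) *([13].) Let $\mu=\bigotimes_e\mu_e$ be a product measure on a finite set, let $0<\eta<1$, and let $T=\bigotimes_e((1-\eta)\mathrm{Id}+\eta\mathbb E_{\mu_e})$. Every positive $g$ satisfies $\eta\int\log Tg\,d\mu\ge\log\int g^\eta d\mu$.*

**Lemma 4.5 (Analyticity [19, Chapter III]).** *Let $0<\eta<1$. Every symmetric Markov semigroup extends to a holomorphic semigroup of contractions of $L^{1+\eta}$ on the sector $|\arg\tau|<\pi\eta/(1+\eta)$. In particular, for each $\omega\in(0,1)$ there is a convex open neighbourhood of $[0,\omega]$ in the unit disc, depending only on $\omega$ and $\eta$, on which $T_z$ contracts $L^{1+\eta}(\gamma)$.*

For the last statement, apply the first to $\tau\mapsto T_{e^{-\tau}}$. The image of the sector under $\tau\mapsto e^{-\tau}$ is open, and it contains $(0,1)$ and a punctured disc around the origin. The remaining operator $T_0$ is the expectation.
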